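# Newton's Method for Singular Riccati Equations: Bounds on the Rate, and the Exact Rate for a Real Jordan Block at Zero

Claude

*Autonomous unpublished manuscript*

We study Newton's method for the maximal solution of a stabilizable algebraic Riccati equation whose closed-loop matrix has eigenvalues on the imaginary axis, with Jordan blocks of maximal order $p$. The expected convergence rate is $2^{-1/p}$. For every stabilizing initial guess, we show that the root-convergence rate lies between $2^{-1/p}$ and $1-1/(\pi p)$. We prove that it equals $2^{-1/p}$, for every $p$, when the data and the initial guess are real, zero has a single Jordan block, of order $p$, and the other blocks on the axis have order one or at most $0.45p$. The same rate holds for all single-input equations with $p\le 2$. For the more general Riccati equation of stochastic control, we give a lower bound on the errors which excludes quadratic convergence in the singular case.

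## 1. Introduction

Let $\mathcal H$ be the real linear space of $n\times n$ Hermitian matrices, with the semidefinite order. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\operatorname{Re}M=(M+M^*)/2$. A matrix or linear operator is *stable* if its eigenvalues have negative real parts. The letter $c$ denotes positive constants that do not depend on the iteration index. The notation $a_k\asymp b_k$ means that $a_k=O(b_k)$ and $b_k=O(a_k)$.

We consider the equation

$$\mathcal R(X)=A^*X+XA+\Pi(X)+C-XDX=0, \tag{1.1}$$

where $A\in\mathbb C^{n\times n}$, $C,D\in\mathcal H$, $D\ge0$, and $\Pi$ is a linear operator on $\mathcal H$ preserving positive semidefiniteness. For $\Pi=0$ this is the classical algebraic Riccati equation. The derivative of $\mathcal R$ is

$$\mathcal R'_X(H)=(A-DX)^*H+H(A-DX)+\Pi(H),$$

and $X$ is called *stabilizing* if $\mathcal R'_X$ is stable. Newton's method is

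$$X_{k+1}=X_k-(\mathcal R'_{X_k})^{-1}\mathcal R(X_k),\qquad k=0,1,\ldots. \tag{1.2}$$

Its convergence theory goes back to Kleinman [9]. We need the following results of Damm and Hinrichsen [3], which are also quoted in [5].

**Theorem 1.1.** *Suppose that $X_0$ is stabilizing and that $\mathcal R(X)\ge0$ has a Hermitian solution. Then:*

1. *All $X_k$ are stabilizing, $X_1\ge X_2\ge\cdots$, and $X_k$ tends to the maximal solution $X_+$ of* (1.1).
2. *If $\mathcal R'_{X_k}(H)\le0$, then $H\ge0$.*
3. *The eigenvalues of $\mathcal R'_{X_+}$ have nonpositive real parts. If $\mathcal R'_{X_+}$ is not stable, its adjoint annihilates a nonzero matrix $V\ge0$.*

The hypotheses of Theorem 1.1 are assumed throughout. When $\mathcal R'_{X_+}$ is stable, the convergence is quadratic; see [3] and, for a recent related result, [1]. The remaining case is called *singular*.

For $\Pi=0$, the singular case occurs when $A_+=A-DX_+$ has eigenvalues on the imaginary axis. Guo and Lancaster [6] showed that if these eigenvalues are semisimple, the convergence is either quadratic or linear with ratio $1/2$. Their experiments suggest the ratio $2^{-1/p}$ when the largest Jordan block on the axis has order $p$. Guo [5, Section 3] records the non-semisimple case as an open problem.

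The general theory of Newton's method at singular points [4] imposes regularity conditions and restricts the initial guess. Non-semisimple eigenvalues have been treated for doubling algorithms [7], but those generate a different sequence.

Our main result is the following.

**Theorem 1.2.** *Let $\Pi=0$, and suppose that $A_+$ has eigenvalues on the imaginary axis. Let $p$ be the largest order of their Jordan blocks.*

1. *We always have*
$$\|X_k-X_+\|\ge c\,2^{-k/p},\qquad \limsup_{k\to\infty}\|X_k-X_+\|^{1/k}\le1-\frac1{\pi p}.$$

2. *Suppose that each eigenvalue $\nu$ of $A_+$ on the imaginary axis satisfies at least one of these conditions:*

   (a) *$\nu$ is semisimple;*

   (b) *$\nu$ has a single Jordan block, of order two;*

   (c) *$\nu=0$ has a single Jordan block, of any order, and $A,C,D,X_0$ are real;*

   (d) *all Jordan blocks of $\nu$ have order at most $0.45p$.*

   *Then*
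$$\lim_{k\to\infty}\|X_k-X_+\|^{1/k}=2^{-1/p}.$$

3. *If, in addition, the only block of order $p$ on the axis is one described by* (c), *then*
$$\|X_k-X_+\|\asymp2^{-k/p}.$$
*Under the hypothesis of part* 2, *this is always so when $p\ge3$.*

The initial guess need not be close to $X_+$. Part 1 shows that the predicted number of steps per digit is asymptotically correct within the factor $\pi\log2<2.18$, whatever the dimension. If $D$ has rank one, stabilizability allows only one Jordan block for each eigenvalue on the axis. Part 2 therefore covers all single-input equations with $p\le2$.

The theorem does not settle the prediction of [6] in full. Outside the hypothesis of part 2 we obtain only the bounds of part 1. We also do not prove that the quotients of consecutive errors converge.

The proof uses the interpretation of (1.2) as Newton's method for spectral factorization, which is due to Wilson [11] and Anderson [2]. In Section 3 we rescale the factors near an eigenvalue on the axis and obtain an iteration on a compact set of matrix polynomials. In the real case this iteration halves the leading coefficient. The difficulty is that the leading coefficient may be negligible compared with the others. Sections 4 and 5 show, by induction on the degree, that the iteration is then *faster* than predicted. This step resembles the method of average Lyapunov functions [8].

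## 2. A lower bound for general $\Pi$

Write $D=BB^*$, with $B$ real if $D$ is real, and put

$$E_k=X_k-X_+,\qquad K_k=B^*E_k,\qquad \mathcal L=\mathcal R'_{X_+}.$$

Since $\mathcal R(X_++H)=\mathcal L(H)-HDH$, the iteration (1.2) becomes

$$\mathcal L(E_{k+1})=K_{k+1}^*K_{k+1}-(K_k-K_{k+1})^*(K_k-K_{k+1}). \tag{2.1}$$

For $\delta>0$, let $X_+(\delta)$ be the maximal solution of $\mathcal R(X)+\delta I=0$. It exists by Theorem 1.1, and $X_+(\delta)\ge X_+$, since a maximal solution dominates all solutions of the corresponding inequality [3]. The next result compares the Newton errors with the effect of this perturbation.

**Theorem 2.1.** *There are $t>0$ and $Q\ge0$ such that*

$$X_+(t4^{-k})-X_+\le 2t\,4^{-k}Q+\sum_{j=1}^k4^{j-k}E_j,\qquad k\ge1. \tag{2.2}$$

**Proof.** For vectors $x,u$, set

$$\Lambda(H)=x^*\mathcal L(H)x+2\operatorname{Re}(x^*HBu),\qquad y_j=u+K_jx.$$

By (2.1), $\Lambda(E_{j+1})+|u|^2=|y_{j+1}|^2-|y_j-y_{j+1}|^2$. Hence

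$$|y_j|^2\le2|y_{j+1}|^2+2|y_j-y_{j+1}|^2=4|y_{j+1}|^2-2\big(\Lambda(E_{j+1})+|u|^2\big).$$

Repeated use of this inequality gives

$$|y_0|^2+\frac12\sum_{j=1}^k4^j\big(\Lambda(E_j)+|u|^2\big)\le4^k|y_k|^2. \tag{2.3}$$

Let $Q\ge0$ solve $\mathcal R'_{X_0}(Q)=-I$. Then $\Lambda(Q)=-|x|^2+2\operatorname{Re}(x^*QBy_0)$. For a sufficiently small $t>0$, independent of $x$ and $u$, it follows that

$$\Lambda(tQ)+\tfrac t2|x|^2\le|y_0|^2.$$

Insert this in (2.3) and take $u=-K_kx$. Then $y_k=0$ and $\Lambda(H)=x^*\mathcal R'_{X_k}(H)x$. If $Y$ denotes the right side of (2.2) and $\delta=t4^{-k}$, we obtain

$$\mathcal R'_{X_k}(Y)+K_k^*K_k+\delta I\le0.$$

On the other hand, $Z=X_+(\delta)-X_+$ satisfies

$$\mathcal R'_{X_k}(Z)+K_k^*K_k+\delta I=(Z-E_k)D(Z-E_k)\ge0.$$

Thus $\mathcal R'_{X_k}(Y-Z)\le0$, and $Y\ge Z$ by Theorem 1.1. □

**Corollary 2.2.** *Let $0<\alpha<1$. If $\|X_+(\delta)-X_+\|\ge c\delta^\alpha$ for all small $\delta>0$, then*

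$$\limsup_{k\to\infty}4^{\alpha k}\|E_k\|>0.$$

*In the singular case this holds with $\alpha=1/2$, so the convergence is never quadratic.*

**Proof.** If $\|E_k\|=o(4^{-\alpha k})$, then the right side of (2.2) is $o(4^{-\alpha k})$, contrary to the hypothesis. In the singular case, take $V$ from Theorem 1.1. The equation $\mathcal L(Z)-ZDZ+\delta I=0$ gives $\operatorname{tr}(VZDZ)=\delta\operatorname{tr}V$. Hence $\|Z\|\ge c\delta^{1/2}$. □

This explains why no example of quadratic convergence in the singular case had been found, as noted in [5, Section 4].

## 3. The iteration near an eigenvalue on the imaginary axis

From now on $\Pi=0$. The matrices $A_k=A_+-BK_k=A-DX_k$ are stable. Define

$$W_k(s)=I+K_k(sI-A_+)^{-1}B.$$

**Lemma 3.1.** *Let $k\ge1$, $W=W_k$ and $\widetilde W=W_{k+1}$. At points $s$ outside the spectrum of $A_+$,*

$$\widetilde W^*\widetilde W=I+(W-\widetilde W)^*(W-\widetilde W),\qquad \operatorname{Re}s=0, \tag{3.1}$$

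$$W^*W\ge I,\qquad \tfrac12I\le\operatorname{Re}(\widetilde WW^{-1})\le I,\qquad \operatorname{Re}s\ge0. \tag{3.2}$$

**Proof.** Let $G=(sI-A_+)^{-1}B$, so that $A_+G=sG-B$. Multiplying (2.1) by $G^*$ on the left and by $G$ on the right gives (3.1), even for $k=0$. Hence $W_k^*W_k\ge I$ on the axis for $k\ge1$. Also, (3.1) is equivalent to

$$2\operatorname{Re}(\widetilde WW^{-1})=I+(WW^*)^{-1}. \tag{3.3}$$

This proves (3.2) on the axis. The functions

$$W_k^{-1}=I-K_k(sI-A_k)^{-1}B,\qquad W_{k+1}W_k^{-1}=I-(K_k-K_{k+1})(sI-A_k)^{-1}B$$

are bounded and analytic in the closed right half-plane. The maximum principle completes the proof. □

Fix an eigenvalue $\nu$ of $A_+$ on the imaginary axis. Replacing $A$ by $A-\nu I$ changes neither (1.1) nor (1.2), so we may take $\nu=0$. Let $q$ be the largest order of its Jordan blocks and $P$ its spectral projection. Uniformly in a fixed punctured neighbourhood of zero,

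$$W_k(s)=I+\sum_{j=1}^qM_{kj}s^{-j}+O(\|E_k\|),\qquad M_{kj}=K_kA_+^{j-1}PB. \tag{3.4}$$

If $A_+v=0$ and $v\ne0$, then $K_kv\ne0$ because $A_k$ is invertible. Moreover, (2.1) gives

$$2\operatorname{Re}\big((K_kv)^*K_{k+1}v\big)=|K_kv|^2. \tag{3.5}$$

The matrix $A_+^{q-1}PB$ has its range in $\ker A_+$. It is nonzero, since $A_+^{q-1}PBK_0=-A_+^{q-1}PA_0\ne0$. Therefore

$$\|M_{k+1,q}\|\ge\tfrac12\|M_{kq}\|>0. \tag{3.6}$$

We introduce a local scale and a normalized principal part:

$$\varepsilon_k=\max_{1\le j\le q}\|M_{kj}\|^{1/j},\qquad V_k(s)=I+\sum_{j=1}^qM_{kj}(\varepsilon_ks)^{-j}.$$

Then $\varepsilon_k\to0$, and (3.6) gives

$$\varepsilon_k\ge c\,2^{-k/q}. \tag{3.7}$$

**Definition 3.2.** Let $\mathcal W$ be the set of functions $W(s)=I+\sum_{j=1}^qM_js^{-j}$ such that $W^*W\ge I$ for $\operatorname{Re}s\ge0$, $s\ne0$. The degree and leading coefficient of $W$ refer to the variable $1/s$. A function $\widetilde W\in\mathcal W$ is a *successor* of $W\in\mathcal W$ if (3.1) and (3.2) hold for $s\ne0$.

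This relation is preserved by the substitutions $s\mapsto as$ with $a>0$.

**Lemma 3.3.** *Let $W\in\mathcal W$.*

1. *We have $M_1\ge0$ and $\det W=\prod_j(1+x_j/s)$ with $\operatorname{Re}x_j>0$. Moreover,*
$$\operatorname{tr}M_1=\sum_jx_j=\frac1{2\pi}\int_{-\infty}^{\infty}\log\det(W^*W)(i\omega)\,d\omega, \tag{3.8}$$
*and this number is positive unless $W=I$.*

2. *The function $W$ has at most one successor $\widetilde W$. A successor has the same degree as $W$ and satisfies*
$$\operatorname{tr}(M_1-\widetilde M_1)=\frac1{2\pi}\int_{-\infty}^{\infty}\operatorname{tr}\big(I-(W^*W)^{-1}\big)(i\omega)\,d\omega\ge0. \tag{3.9}$$
*If $W\ne I$, the leading coefficients satisfy*
$$L^*\widetilde L+\widetilde L^*L=L^*L. \tag{3.10}$$

**Proof.** Expanding $W^*W\ge I$ at infinity along the imaginary axis gives $M_1=M_1^*$. Expanding along the positive real axis then gives $M_1\ge0$.

Since $|\det W|\ge1$ in the closed right half-plane, the zeros $-x_j$ of $\det W$ lie in the open left half-plane. Formula (3.8) follows because the symmetric integral of $\log|1+x_j/(i\omega)|^2$ is $2\pi\operatorname{Re}x_j$. If there are no zeros, then $\det W=1$ and hence $W^*W=I$ in the right half-plane. Thus $W$ is bounded there, and $W=I$.

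Let $\widetilde W$ be a successor and put $r=\widetilde WW^{-1}$. This rational function has $r(\infty)=I$ and no poles in the closed right half-plane, except possibly at zero. Suppose it had a pole there, with leading term $Rs^{-j}$. Choose $x$ with $x^*Rx\ne0$. Then $\operatorname{Re}(x^*rx)$ would be unbounded on some ray in the right half-plane, contrary to (3.2).

Thus $r$ is bounded and analytic in the closed right half-plane. It is determined by $r(\infty)$ and by its Hermitian part on the axis, which is given by (3.3). This proves uniqueness. Since $\operatorname{Re}r(0)\ge I/2$, the matrix $r(0)$ is invertible, and the degrees agree.

Next, $\operatorname{tr}(I-r)=\operatorname{tr}(M_1-\widetilde M_1)/s+O(s^{-2})$ at infinity. Integrating this function around a large right half-disc and using (3.3) gives (3.9). Finally, (3.10) is obtained from the highest power of $1/\omega$ in (3.1). □

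Let $\Omega$ be the set of limit points of the sequence $V_k$, with convergence understood coefficientwise. It is nonempty and compact. Each of its elements satisfies $\max_j\|M_j\|^{1/j}=1$, and $\Omega\subset\mathcal W$ by (3.2) and (3.4).

**Lemma 3.4.** *The quotients $\varepsilon_{k+1}/\varepsilon_k$ are bounded above and bounded away from zero. There are continuous maps $T:\Omega\to\Omega$ and $\lambda:\Omega\to(0,\infty)$ with the following properties.*

1. *The successor of $W\in\Omega$ exists and equals $(TW)(s/\lambda(W))$.*
2. *If $V_k\to W$ along a subsequence, then $V_{k+1}\to TW$ and $\varepsilon_{k+1}/\varepsilon_k\to\lambda(W)$ along that subsequence.*

**Proof.** Put $a_k=\max(\varepsilon_k,\varepsilon_{k+1})$. By (3.4), every subsequence has a further subsequence along which $W_k(a_ks)$ and $W_{k+1}(a_ks)$ converge to elements of $\mathcal W$. By Lemma 3.1, the second limit is a successor of the first. At least one limit is nonconstant, so both are, by Lemma 3.3. Thus neither $\varepsilon_k/a_k$ nor $\varepsilon_{k+1}/a_k$ can tend to zero along a subsequence.

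The limit points $(W,U,\lambda)$ of the triples $(V_k,V_{k+1},\varepsilon_{k+1}/\varepsilon_k)$ therefore form a compact set, on which $\lambda>0$. For each of them, $U(s/\lambda)$ is a successor of $W$. Uniqueness of the successor and the normalization of $U$ show that $W$ determines $U$ and $\lambda$. So this compact set is the graph of a map on $\Omega$, and that map is continuous. Both properties follow. □

For a single Jordan block, the limiting iteration is scalar, whatever the rank of $D$.

**Lemma 3.5.** *Suppose that $\nu$ has a single Jordan block, and put $\eta_k=\varepsilon_k+\|E_k\|$. There is a unit vector $e$ such that, coefficientwise,*

$$V_k=I+(e^*V_ke-1)ee^*+O(\eta_k^{1/2}). \tag{3.11}$$

*Thus every $W\in\Omega$ has the form $I+(w-1)ee^*$ with a scalar function $w$. In case* (c), *the vector $e$ and the coefficients of $w$ are real.*

**Proof.** Let $z^*A_+=0$ with $z\ne0$, and take $z$ real in case (c). Since $A_0$ is invertible, $B^*z\ne0$. Put $e=B^*z/|B^*z|$ and $b=PBe$. As $z^*b\ne0$, the vectors $b,A_+b,\ldots,A_+^{q-1}b$ form a basis of the range of $P$.

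Let $y\perp e$. Then $z^*PBy=0$, so $PBy=\sum_{i\ge1}\gamma_iA_+^ib$ for some scalars $\gamma_i$. With $M_{kj}=0$ for $j>q$, we get

$$M_{kj}y=\sum_{i\ge1}\gamma_iM_{k,j+i}e=O(\varepsilon_k^{j+1}).$$

Hence $V_ky=y+O(\varepsilon_k)$.

For $1\le\omega\le2$, let $U=W_k(i\varepsilon_k\omega)=V_k(i\omega)+O(\eta_k)$. The matrix $U^*U-I$ is bounded and positive semidefinite, and $y^*(U^*U-I)y=O(\eta_k)$. The Cauchy–Schwarz inequality gives $y^*U^*Ue=O(\eta_k^{1/2})$. Therefore $y^*V_k(i\omega)e=O(\eta_k^{1/2})$, uniformly in $\omega$. Interpolation gives the same bound for the coefficients of $y^*V_ke$, which proves (3.11).

In case (c) all $X_k$ and $X_+$ are real, and so are the coefficients of $V_k$. □

We finally relate the local scales to the error. We write $\varepsilon_k^\nu$ for the scale attached to $\nu$.

**Lemma 3.6.** *For every eigenvalue $\nu$ of $A_+$ on the axis, $\varepsilon_k^\nu=O(\|E_k\|)$. Conversely, if $0<\rho<1$ and $\varepsilon_k^\nu=O(\rho^k)$ for every such $\nu$, then $\|E_k\|=O(\rho^k)$.*

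**Proof.** By Lemma 3.3, $\operatorname{tr}M_1$ has a positive minimum on $\Omega$. Hence $\varepsilon_k^\nu=O(\|M_{k1}\|)=O(\|E_k\|)$.

For the converse, let $P_\nu$ be the spectral projections of the eigenvalues on the axis. Suppose that $H\ge0$, $\mathcal L(H)=0$, and $B^*HP_\nu B=0$ for every $\nu$. Since $e^{tA_+^*}He^{tA_+}=H$, the matrix $H$ vanishes on the stable subspace of $A_+$. So $H=\sum_\nu HP_\nu$, which gives $B^*HB=0$ and then $HB=0$. It follows that $\mathcal R'_{X_0}(H)=0$, and thus $H=0$.

By compactness and homogeneity,

$$\|H\|\le c\Big(\|\mathcal L(H)\|+\sum_\nu\|B^*HP_\nu B\|\Big)\qquad\text{for all }H\ge0.$$

Taking $H=E_{k+1}$ and using (2.1), we obtain

$$\|E_{k+1}\|\le c\Big(\|E_k\|^2+\sum_\nu\varepsilon_{k+1}^\nu\Big),\qquad k\ge1.$$

For large $k$ this gives $\|E_{k+1}\|\le\frac\rho2\|E_k\|+O(\rho^k)$, and the assertion follows. □

## 4. Convergence rates of the limiting iteration

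We keep $\nu$ fixed. For $W\in\Omega$, put

$$\lambda_\ell(W)=\lambda(W)\lambda(TW)\cdots\lambda(T^{\ell-1}W).$$

The $\ell$th successor of $W$ is

$$W^{(\ell)}(s)=(T^\ell W)\big(s/\lambda_\ell(W)\big). \tag{4.1}$$

Our first estimate requires no assumption on the Jordan structure. Its proof adapts the subharmonicity argument behind Bernstein's lemma on the growth of polynomials [10].

**Theorem 4.1.** *For all $W\in\Omega$ and $\ell\ge1$,*

$$\lambda_\ell(W)\le c\Big(1-\frac1{\pi q}\Big)^\ell,$$

*where $c$ is independent of $W$.*

**Proof.** Let $a_\ell$ be the trace of the coefficient of $1/s$ in $W^{(\ell)}$. Fix $\ell\ge1$ and put

$$Q(z)=(W^{(\ell-1)}-W^{(\ell)})(i/z).$$

This is a matrix polynomial of degree at most $q$ with $Q(0)=0$. For $t>0$, define

$$f_t(z)=\log\det\big(I+tQ(z)^*Q(z)\big),\qquad \Phi(t)=\frac1{2\pi}\int_{-\infty}^{\infty}f_t(z)\frac{dz}{z^2}.$$

By (3.1), (3.8) and (3.9),

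$$\Phi(1)=a_\ell,\qquad \Phi'(1)=a_\ell-a_{\ell+1}. \tag{4.2}$$

For fixed real $z$, the function

$$S(\zeta)=\zeta^qQ\big(z(\zeta+\zeta^{-1})/2\big)$$

is a matrix polynomial. By the Cauchy–Binet formula, $\det(I+S^*S)$ is a sum of squared moduli of polynomials. Its logarithm is therefore subharmonic. For $0<\rho<1$ and $\kappa=(\rho+\rho^{-1})/2$, the Poisson inequality gives

$$f_{\rho^{2q}}(\kappa z)\le\frac1{2\pi}\int_0^{2\pi}\frac{1-\rho^2}{|e^{i\theta}-\rho|^2}\,f_1(z\cos\theta)\,d\theta.$$

All terms are nonnegative. Integration with respect to $dz/z^2$ yields

$$\kappa\,\Phi(\rho^{2q})\le\frac{\Phi(1)}{2\pi}\int_0^{2\pi}\frac{1-\rho^2}{|e^{i\theta}-\rho|^2}\,|\cos\theta|\,d\theta.$$

By the Fourier series of $|\cos\theta|$, the factor multiplying $\Phi(1)$ is

$$\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j+1}\rho^{2j}}{4j^2-1}=\frac4\pi\,\kappa\arctan\rho.$$

Thus

$$\Phi(\rho^{2q})\le\frac4\pi(\arctan\rho)\,\Phi(1).$$

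Equality holds at $\rho=1$. Comparing derivatives there gives $2q\Phi'(1)\ge(2/\pi)\Phi(1)$. By (4.2),

$$a_{\ell+1}\le\Big(1-\frac1{\pi q}\Big)a_\ell.$$

Finally, $\operatorname{tr}M_1$ lies between positive constants on $\Omega$. Hence (4.1) gives $a_\ell\asymp\lambda_\ell(W)$, uniformly in $W$, and the result follows. □

To obtain the exact rate, we follow the leading coefficient $L^{(\ell)}$ of $W^{(\ell)}$.

**Lemma 4.2.** *If $\nu$ satisfies* (a), (b) *or* (c), *then*

$$\|L^{(\ell)}\|\le2^{1-\ell},\qquad W\in\Omega,\quad\ell\ge0.$$

**Proof.** If $W=I+M_1/s$, then $M_1\ge0$. Diagonalizing $M_1$ shows that $I+M_1/(2s)$ is a successor. By uniqueness, $L^{(\ell)}=2^{-\ell}M_1$. This covers degree one, and in particular case (a).

In case (c), Lemma 3.5 shows that the leading coefficients are nonzero real multiples of $ee^*$. Equation (3.10) then gives $\widetilde L=L/2$.

It remains to treat degree two in case (b). By Lemma 3.5 we may work with a scalar function

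$$w=1+\frac\alpha s+\frac\beta{s^2},\qquad \alpha>0,\quad \beta=\beta_1+i\beta_2\ne0.$$

By Lemma 3.3, the numbers $x_j$ for $w$ have the form $a+iy$ and $b-iy$, with $a,b>0$ and $y$ real. Consequently,

$$\beta_1=ab+y^2>0,\qquad \beta_2^2=y^2(b-a)^2\le\alpha^2\beta_1. \tag{4.3}$$

The same is true for the successor $\widetilde w$. Comparing coefficients in (3.1) gives

$$2\alpha\widetilde\alpha=\alpha^2+2\widetilde\beta_1,\qquad \alpha\widetilde\beta_2=(\alpha-\widetilde\alpha)\beta_2,\qquad 2(\beta_1\widetilde\beta_1+\beta_2\widetilde\beta_2)=|\beta|^2.$$

The first equation and (3.9) give $\alpha/2<\widetilde\alpha\le\alpha$. The second then gives $\widetilde\beta_2=\tau\beta_2$ with $0\le\tau<1/2$. The third gives $\widetilde\beta_1\ge\beta_1/2$.

It follows that $\widetilde\theta=\arg\widetilde\beta$ lies between $0$ and $\theta=\arg\beta\in(-\pi/2,\pi/2)$. Hence

$$\cos\theta\le\cos\widetilde\theta\,\cos(\theta-\widetilde\theta).$$

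The third equation also says that $2|\widetilde\beta|\cos(\theta-\widetilde\theta)=|\beta|$. Therefore

$$\frac{|\widetilde\beta|}{\cos\widetilde\theta}\le\frac12\,\frac{|\beta|}{\cos\theta}.$$

For $W\in\Omega$, (4.3) gives $|\beta|/\cos\theta=\beta_1+\beta_2^2/\beta_1\le2$. Iterating the last inequality completes the proof. □

Let $\Omega_d$ be the set of elements of $\Omega$ of degree at most $d$. It is compact, possibly empty, and invariant under $T$. The next theorem passes from the leading coefficient to all coefficients.

**Theorem 4.3.** *If $\nu$ satisfies* (a), (b) *or* (c), *then for $1\le d\le q$ there is a constant $c_d$ such that*

$$\lambda_\ell(W)\le c_d\,2^{-\ell/d},\qquad W\in\Omega_d,\quad\ell\ge0.$$

**Proof.** On $\Omega_d$, let $\phi(W)=\|M_d\|$. This continuous function vanishes exactly on $\Omega_{d-1}$. By (4.1), the number $\phi(T^\ell W)\lambda_\ell(W)^d$ is the norm of the coefficient of $s^{-d}$ in $W^{(\ell)}$. Lemma 4.2 gives

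$$\phi(T^\ell W)\,\lambda_\ell(W)^d\le2^{1-\ell}. \tag{4.4}$$

For $d=1$ we have $\phi=1$, and the assertion follows.

Let $d\ge2$ and assume the assertion for $d-1$. Since $d/(d-1)>1$, there is an integer $h\ge1$ such that

$$\lambda_h(W)^d<2^{-h}\qquad\text{on }\Omega_{d-1}. \tag{4.5}$$

The compact set

$$\Gamma=\{W\in\Omega_d:\lambda_h(W)^d\ge2^{-h}\}$$

is disjoint from $\Omega_{d-1}$. Thus $\phi\ge\gamma$ on $\Gamma$ for some $\gamma>0$.

Given $W\in\Omega_d$ and $j\ge1$, consider the points $T^{ih}W$ for $0\le i<j$. If none belongs to $\Gamma$, then $\lambda_{jh}(W)^d\le2^{-jh}$.

Otherwise, let $i$ be the last index for which the point belongs to $\Gamma$. By (4.4),

$$\lambda_{ih}(W)^d\le\frac2\gamma\,2^{-ih}.$$

The next $h$ steps multiply this quantity by at most $\max_\Omega\lambda_h^d$. Each later group of $h$ steps multiplies it by less than $2^{-h}$. Hence $\lambda_{jh}(W)^d\le c\,2^{-jh}$, with $c$ independent of $W$ and $j$. Since $\lambda$ is bounded, the estimate extends to all $\ell$. □

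## 5. Convergence rate of Newton's method

We first transfer the estimates of Section 4 to the actual iterates.

**Lemma 5.1.** *For every eigenvalue $\nu$ of $A_+$ on the axis, with largest Jordan block of order $q$,*

$$\limsup_{k\to\infty}\varepsilon_k^{1/k}\le1-\frac1{\pi q}.$$

*If $\nu$ satisfies* (a), (b) *or* (c), *then $\varepsilon_k^{1/k}\to2^{-1/q}$.*

**Proof.** By Lemma 3.4, for each fixed $\ell$,

$$\limsup_{k\to\infty}\frac{\varepsilon_{k+\ell}}{\varepsilon_k}\le\max_\Omega\lambda_\ell.$$

Hence $\limsup_k\varepsilon_k^{1/k}\le(\max_\Omega\lambda_\ell)^{1/\ell}$. Let $\ell\to\infty$ and apply Theorems 4.1 and 4.3. The matching lower bound is (3.7). □

By Lemmas 5.1 and 3.6, the sequences $\varepsilon_k^\nu$ and $\|E_k\|$ are always summable. This allows a sharper result in case (c), with no assumption on the other eigenvalues.

**Theorem 5.2.** *Let $\Pi=0$ and let $A,C,D,X_0$ be real. Suppose that the eigenvalue zero of $A_+$ has a single Jordan block, of order $q$. Then $\varepsilon_k\asymp2^{-k/q}$. Moreover, the $q$ eigenvalues $\mu_{kj}$ of $A-DX_k$ that tend to zero satisfy*

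$$|\mu_{kj}|\asymp-\operatorname{Re}\mu_{kj}\asymp2^{-k/q},\qquad j=1,\ldots,q.$$

**Proof.** Put $\phi_k=\|M_{kq}\|/\varepsilon_k^q>0$. We first show that

$$\inf_k\phi_k>0. \tag{5.1}$$

This is clear for $q=1$. For $q\ge2$, take $h$ as in (4.5) with $d=q$. There are $\gamma>0$ and $k_0$ such that

$$k\ge k_0,\quad\phi_k<\gamma\quad\Longrightarrow\quad(\varepsilon_{k+h}/\varepsilon_k)^q\le2^{-h}.$$

Otherwise, Lemma 3.4 would produce a limit point in $\Omega_{q-1}$ that violates (4.5).

Together with (3.6), this shows that $\phi_{k+h}\ge\phi_k$ whenever $k\ge k_0$ and $\phi_k<\gamma$. Also, (3.6) and Lemma 3.4 give $\phi_{k+1}\ge c\phi_k$ for all $k$, with some $0<c\le1$. By induction,

$$\phi_{k_0+jh}\ge\min(\phi_{k_0},c^h\gamma),\qquad j\ge0,$$

and (5.1) follows.

With $e$ as in Lemma 3.5, we have $A_+^{q-1}PB=ve^*$ for a nonzero real vector $v\in\ker A_+$. Thus $M_{kq}=(K_kv)e^*$. By (3.11) and (5.1), the lines spanned by $K_kv$ and $e$ make an angle $O(\eta_k^{1/2})$.

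By (3.5), the angle $\theta_k$ between the real vectors $K_kv$ and $K_{k+1}v$ is acute, and

$$|K_{k+1}v|=\frac{|K_kv|}{2\cos\theta_k}.$$

Since $\theta_k^2=O(\eta_k+\eta_{k+1})$ is summable, the product of the numbers $\cos\theta_k$ is positive. Hence $|K_kv|\asymp2^{-k}$. By (5.1), $\varepsilon_k^q\asymp2^{-k}$.

Finally, $\det W_k(s)=\det(sI-A_k)/\det(sI-A_+)$ and $A_k\to A_+$. For fixed $s\ne0$, therefore,

$$\det W_k(\varepsilon_ks)=(1+o(1))\prod_{j=1}^q\Big(1-\frac{\mu_{kj}}{\varepsilon_ks}\Big).$$

By Lemma 3.5 and (5.1), the determinant of every $W\in\Omega$ has degree exactly $q$. By Lemma 3.3, its $q$ zeros lie in the open left half-plane. As $\Omega$ is compact, the numbers $\mu_{kj}/\varepsilon_k$ eventually lie in a fixed compact subset of that half-plane. □

**Proof of Theorem 1.2.** Apply (3.7) and the first assertion of Lemma 3.6 to an eigenvalue with $q=p$. This gives $\|E_k\|\ge c\,2^{-k/p}$. The upper bound in part 1 follows from Lemma 5.1 and the second assertion of Lemma 3.6.

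For part 2, it suffices by Lemma 3.6 to show that

$$\limsup_{k\to\infty}(\varepsilon_k^\nu)^{1/k}\le2^{-1/p} \tag{5.2}$$

for every $\nu$ on the axis. In cases (a), (b) and (c), this follows from Lemma 5.1 and $q\le p$. In case (d), we have $\pi q\le0.45\pi p<p/\log2$, and so

$$1-\frac1{\pi q}<e^{-1/(\pi q)}<2^{-1/p}.$$

Under the hypothesis of part 3, inequality (5.2) is strict for every $\nu\ne0$. For $\nu=0$, Theorem 5.2 gives $\varepsilon_k=O(2^{-k/p})$. Lemma 3.6 now gives $\|E_k\|=O(2^{-k/p})$. □

**Example 5.3.** Consider a chain of $n$ integrators. Thus $A$ is the upper triangular nilpotent Jordan block of order $n$, $D=e_ne_n^T$, $C=0$ and $\Pi=0$.

The eigenvalues of $A_+$ are eigenvalues of the Hamiltonian matrix

$$\begin{pmatrix}A&-D\\0&-A^T\end{pmatrix},$$

so they are all zero. Hence $\operatorname{tr}(DX_+)=0$. Since $0$ is a solution, $X_+\ge0$, and therefore $DX_+=0$. The equation then gives $\mathcal R'_{X_0}(X_+)=0$, so $X_+=0$.

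By Theorem 1.2, every real stabilizing $X_0$ gives

$$\|X_k\|\asymp2^{-k/n}.$$

By Theorem 5.2, all $n$ closed-loop eigenvalues approach zero at this same rate, however different their initial sizes are.

**Remark 5.4.** Conditions (a), (b) and (c) enter the proof of Theorem 4.3 only through Lemma 4.2. The rate $2^{-1/p}$ would therefore follow for all singular equations with $\Pi=0$ from a bound $\|L^{(\ell)}\|\le c\,2^{-\ell}$ that is uniform on $\Omega$. Equation (3.10) permits a slower decrease when the leading coefficient keeps changing direction. We have not excluded this for complex scalar functions of degree at least three, or for general matrix functions of degree at least two.
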